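\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\ux}{\underline{x}}
\newcommand{\ox}{\overline{x}}
\newcommand{\uw}{\underline{\omega}}
\newcommand{\ow}{\overline{\omega}}
\newcommand{\uf}{\underline{f}}
\newcommand{\of}{\overline{f}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\transp}{\mathsf{T}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{Robust-Adaptive Control beyond Quadratic Costs:\\ a Short Proof of the Suboptimality Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

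\begin{abstract}
Leurent, Efimov and Maillard bound the suboptimality of a controller that estimates a linear system, encloses its future states in intervals, and plans pessimistically with a Lipschitz reward. We give a short, self-contained proof of this bound, with the same disturbance term. One linear system dominates the distance from the true state to its predicted interval, and one scalar inequality bounds that system. The estimate uses only four fifths of the disturbance term, and both stated rates follow from the remaining margin. We need no Schur complement, no inclusion theorem for the predictor, and no count of near-optimal paths. The argument also replaces an invalid step of the original proof. A scalar example shows that the constant in the estimation error must depend on the sizes of the state and of the disturbances.
\end{abstract}

\section{Introduction}

A controller that guards against every plausible model gives up some performance, and one would like to know how much. Leurent, Efimov and Maillard \cite{LEM} study this question for the system
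\begin{equation}
\label{eq:dynamics}
\dot x(t)=A(\theta)x(t)+Bu(t)+D\omega(t),\qquad t\geq0,
\end{equation}
with state $x\in\Real^p$, control $u\in\Real^q$, disturbance $\omega\in\Real^r$, known matrices $B,D$, and an unknown parameter $\theta\in\Real^d$. The reward $R:\Real^p\to[0,1]$ need not be quadratic or concave. After $N$ observations, their algorithm estimates $\theta$ up to a radius $\eps_N$, predicts intervals $[\ux(t),\ox(t)]$ for the state, and spends $K$ steps of tree search on maximising a pessimistic return $\hat V^r$. Their main result \cite[Theorem 3]{LEM} compares the outcome with the optimal value:
\begin{equation}
\label{eq:main}
V(a_\star)-\hat V^r(a_K)\leq\Delta_\omega+\cO\left(\eps_N^2\right)+\cO\left(K^{-\frac{\log 1/\gamma}{\log\kappa}}\right),
\qquad \eps_N^2=\frac{\beta_N(\delta)^2}{\lambda_{\min}(G_{N,\lambda})}.
\end{equation}

Our proof rests on two observations. The first, in Section~\ref{sec:prediction}, is that \eqref{eq:main} only requires the interval to be \emph{close} to the state. Whether it \emph{contains} the state is irrelevant. We may therefore bound every nonlinear term of the predictor by its absolute value, which leaves a linear comparison.

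The second, in Section~\ref{sec:control}, is that this comparison charges the disturbances only $\frac45\Delta_\omega$. It then suffices that the estimation and planning errors tend to zero. Once they fit in the last fifth, \eqref{eq:main} holds without its $\cO$ terms, and until then it holds because returns are bounded.

Section~\ref{sec:estimation} supplies the radius $\eps_N$. The Supplementary Material contains all proofs, which use no result of \cite{LEM}.

\paragraph{Notation}
Sampling times are $t_n=n\,\dd t$, and $z_n=z(t_n)$. The operations $z^+=\max(z,0)$, $z^-=z^+-z$ and $|z|$ act entrywise, as does $\leq$. We write $\prec$ for the definite order, $\|\cdot\|$ for the Euclidean and spectral norms, and $\|z\|_G^2=z^\transp Gz$. Inputs and their bounds are measurable and locally bounded, and differential relations hold almost everywhere.

\subsection{Related Work}

\paragraph{The original proof}
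The only earlier argument for \eqref{eq:main} that we know is \cite[Appendix A.4]{LEM}. It bounds the width $\ox-\ux$ through a three-block matrix inequality, a Schur complement, a tuned multiplier and a Taylor expansion. It also imports the inclusion theorem of \cite{LERP} and the planning rate of \cite{HM}. One of its steps is the claim $|\ux^++\ox^-|\leq2|\ox-\ux|$, which fails at time $t_N$ unless $x_N=0$. The width lemma derived from it is false as well (Appendix~\ref{sec:constants}), so that argument has to be repaired as well as shortened.

\paragraph{Interval prediction}
The predictor and its error equations come from \cite{LERP}. Its stability is studied through matrix inequalities in \cite{LERP,LEM2}, without a suboptimality bound. Dominating errors entrywise by a positive linear system is a classical device in reachability analysis \cite{KZ}. We combine it with the quadratic Lyapunov function of \cite{LEM} and the textbook argument for ultimate boundedness \cite{Khalil}.

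\paragraph{Estimation and planning}
Our proof of the confidence radius is the method of mixtures \cite{PLS,APS}, which \cite{LEM} adapts to matrix features. The inequality we use for expanded nodes is due to Hren and Munos \cite{HM}. We claim no novelty for either, and include their proofs for completeness.

\section{Model Estimation}
\label{sec:estimation}

We work under the three standing assumptions of \cite{LEM}.

\begin{assumption}[Structure]
\label{as:structure}
$A(\theta)=A+\sum_{j=1}^d\theta_j\phi_j$ for known matrices $A,\phi_1,\dots,\phi_d$, and $\theta\in[-S,S]^d$ for a known $S>0$.
\end{assumption}

Removing the known terms from a noisy measurement of $\dot x(t_n)$ leaves $y_n=\Phi_n\theta+\eta_n$, where $\Phi_n=[\phi_1x_n\ \cdots\ \phi_dx_n]$.

\begin{assumption}[Noise]
\label{as:noise}
Conditionally on $x_1,\dots,x_n$ and $\eta_1,\dots,\eta_{n-1}$, we have $\mathbb E\exp(v^\transp\eta_n)\leq\exp(\frac12v^\transp\Sigma_pv)$ for all $v$, where $\Sigma_p\succ0$. The disturbance obeys known bounds $\uw\leq\omega\leq\ow$, and $C_\omega(t)=\sup_{\tau\leq t}\|\ow(\tau)-\uw(\tau)\|$ satisfies $\sum_n\gamma^nC_\omega(t_n)<\infty$, where $\gamma\in(0,1)$ is the discount factor.
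\end{assumption}

For $\lambda>0$ and $\delta\in(0,1)$, the algorithm computes
\begin{gather*}
G_{N,\lambda}=\lambda I_d+\sum_{n=1}^N\Phi_n^\transp\Sigma_p^{-1}\Phi_n,\qquad
\theta_{N,\lambda}=G_{N,\lambda}^{-1}\sum_{n=1}^N\Phi_n^\transp\Sigma_p^{-1}y_n,\\
\beta_N(\delta)=\sqrt{2\ln\frac{\det(G_{N,\lambda})^{1/2}}{\delta\lambda^{d/2}}}+\sqrt{\lambda d}\,S,\qquad
\eps_N=\frac{\beta_N(\delta)}{\sqrt{\lambda_{\min}(G_{N,\lambda})}}.
\end{gather*}

\begin{lemma}[Confidence radius, after \cite{APS}]
\label{lem:radius}
With probability at least $1-\delta$, we have $\|\theta_{N,\lambda}-\theta\|\leq\eps_N$ for all $N$.
\end{lemma}

The uncertainty is represented by a polytope with centre $A_N=A(\theta_{N,\lambda})$ and vertices $A_N+\Delta A_{N,i}$, for $1\leq i\leq2^d$. We only use that, for some constant $c_0$,
\begin{equation}
\label{eq:polytope}
\Delta A_{N,i}=\sum_{j=1}^d\xi_{ij}\phi_j\qquad\text{with }|\xi_{ij}|\leq c_0\eps_N.
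\end{equation}
This covers the enclosing cube $\xi_{ij}=\pm\eps_N$, and the tighter polytope of \cite[Appendix C]{LEM} with $c_0=\sqrt d$.\footnote{The half-side of the cube is printed in \cite{LEM} as $\sqrt{\beta_N(\delta)/\lambda_{\max}(G_{N,\lambda})}$, apparently in place of $\eps_N$. That value also satisfies \eqref{eq:polytope}, with $c_0=(\sqrt{\lambda d}\,S)^{-1/2}$, so our proof applies to both readings.}

\section{State Prediction}
\label{sec:prediction}

Let $\Delta A_\pm=\sum_i\Delta A_{N,i}^\pm$. The predictor of \cite{LERP} starts from $\ux(t_N)=\ox(t_N)=x_N$ and follows
\begin{equation}
\label{eq:predictor}
\begin{aligned}
\dot\ux&=A_N\ux-\Delta A_+\ux^--\Delta A_-\ox^++Bu+D^+\uw-D^-\ow,\\
\dot\ox&=A_N\ox+\Delta A_+\ox^++\Delta A_-\ux^-+Bu+D^+\ow-D^-\uw.
\end{aligned}
\end{equation}
As in \cite{LEM}, it is written in coordinates where the following holds.

\begin{assumption}[Metzler centre]
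\label{as:metzler}
The off-diagonal entries of $A_N$ are non-negative.
\end{assumption}

Since $A_N+sI_p\geq0$ for large $s$, this gives $\exp(tA_N)\geq0$ for all $t\geq0$.

The \emph{stability condition} of \cite[Theorem 3]{LEM} asks for $P\succ0$, $Q_0\succ0$, $\rho>0$ and $N_0\in\mathbb N$ such that\footnote{Positivity of $Q_0$ is implicit in \cite{LEM}, where $C_0$ is defined by dividing by $\sqrt{\lambda_{\min}(Q_0)}$.}
\begin{equation}
\label{eq:lmi}
\begin{bmatrix}A_N^\transp P+PA_N+Q_0&P|D|\\ |D|^\transp P&-\rho I_r\end{bmatrix}\prec0\qquad\text{for all }N>N_0.
\end{equation}
We use four constants, of which $C_0$ is the one in \cite{LEM}:
\[
\mu=\lambda_{\min}(Q_0),\quad
\chi=\sqrt{\frac{\lambda_{\max}(P)}{\lambda_{\min}(P)}},\quad
C_0=\chi\sqrt{\frac{2\rho}{\mu}},\quad
c=\frac{2\lambda_{\max}(P)}{\mu}(2^dc_0+1)\Big\|\sum_j|\phi_j|\Big\|.
\]

\begin{lemma}[Distance to the prediction]
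\label{lem:distance}
Assume \eqref{eq:lmi}, and let $N>N_0$ be such that $\|\theta_{N,\lambda}-\theta\|\leq\eps_N$ and $c\eps_N\leq\frac1{10}$. For every control, every admissible disturbance and every $t\geq t_N$, the interval $[\ux(t),\ox(t)]$ is non-empty, and each of its points $z$ satisfies
\[
\|z-x(t)\|\leq\tfrac45C_0C_\omega(t)+2\chi c\,\eps_N\sup_{\tau\in[t_N,t]}\|x(\tau)\|.
\]
\end{lemma}

\section{Robust Control}
\label{sec:control}

Actions belong to a finite set $\cA$. Given the data at step $N$, a sequence of $h$ actions determines the control on $[t_N,t_{N+h})$, and this control drives both \eqref{eq:dynamics} and \eqref{eq:predictor}. This is the setting of the proof in \cite{LEM}, and it makes the planning problem deterministic.

\begin{definition}[Values]
For $\ba\in\cA^{\mathbb N}$, let
\[
\hat V^r(\ba)=\sum_{h\geq1}\gamma^h\underline R_h(\ba),\qquad\text{where }\ \underline R_h(\ba)=\min_{z\in[\ux_{N+h},\,\ox_{N+h}]}R(z).
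\]
For a finite sequence $a$, $\hat V^r(a)$ is the supremum over its continuations. The optimal value $V(a_\star)$ is the supremum of $\mathbb E\sum_{h\geq1}\gamma^hR(x_{N+h})$ on the true system, over all rules for choosing the actions, adaptive or not.
\end{definition}

We discount from the current step. In \cite{LEM} the weights are $\gamma^{N+h}$, which multiplies the values and $\Delta_\omega$ by $\gamma^N\leq1$. Our bounds therefore imply the corresponding bounds in that convention.

The planner is \texttt{OPD} \cite{HM}. Starting from the empty sequence, it expands $K$ times a leaf $a$ that maximises
\[
B_a=\sum_{j=1}^{h(a)}\gamma^j\underline R_j(a)+\frac{\gamma^{h(a)+1}}{1-\gamma},
\]
where $h(a)$ is the length of $a$. It returns a deepest expanded node $a_K$, whose length we call $h_K$. Let $n_h$ be the number of $a\in\cA^h$ with $\hat V^r(a)\geq\sup\hat V^r-\gamma^{h+1}/(1-\gamma)$, and let $\kappa=\limsup_hn_h^{1/h}$. When $\kappa=1$, the ratio $\log(1/\gamma)/\log\kappa$ in \eqref{eq:main} stands for any positive number.

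Finally, let $X_h$ be an upper bound for $\|x(t)\|$ on $[t_N,t_{N+h}]$, over all actions and admissible disturbances. A finite $X_h$ always exists because $\cA^h$ is finite, and we assume nothing about its growth in $h$.

\begin{theorem}[Suboptimality bound]
\label{thm:main}
Let Assumptions~\ref{as:structure}--\ref{as:metzler} hold, and suppose that
\begin{enumerate}
\item the reward $R$ is $L$-Lipschitz;
\item the stability condition \eqref{eq:lmi} is satisfied.
\end{enumerate}
Set $\Delta_\omega=LC_0\sum_{h\geq1}\gamma^hC_\omega(t_{N+h})$. With probability at least $1-\delta$, the following hold for all $N>N_0$ and $K\geq1$.

\emph{(a)} If $c\eps_N\leq\frac1{10}$, then
\begin{equation}
\label{eq:explicit}
V(a_\star)-\hat V^r(a_K)\leq\tfrac45\Delta_\omega+\underbrace{\sum_{h\geq1}\gamma^h\min\{1,\,2L\chi c\,\eps_NX_h\}}_{F(\eps_N)}+\frac{\gamma^{h_K+1}}{1-\gamma}.
\end{equation}

\emph{(b)} Whatever the value of $\eps_N$, the bound \eqref{eq:main} holds. In the degenerate case $\Delta_\omega=0$, any positive constant takes the place of $\Delta_\omega$. The hidden constants depend on $N$ and the data only through $(X_h)$, $\kappa$ and a positive lower bound on $\Delta_\omega$.
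\end{theorem}

Part (b) is \cite[Theorem 3]{LEM}, with the value of $\Delta_\omega$ given in its proof. That statement does not specify what its constants depend on, and Appendix~\ref{sec:constants} shows that the dependence on the state and on $\Delta_\omega$ cannot be removed. The same appendix shows that the actual effect of estimation is of first order in $\eps_N$, as in (a).

Since $\Delta_\omega$ is non-decreasing in $N$, a lower bound on it stays valid at later steps. When the inputs are bounded, $X_h$ can also be chosen once and for all.

\begin{corollary}[Bounded inputs]
\label{cor:bounded}
Suppose in addition that $\|Bu(t)+D\omega(t)\|\leq U$ for all $t\geq0$, all actions and all admissible disturbances. Let
\[
X=\chi\max\left\{\|x(0)\|,\frac{3\lambda_{\max}(P)U}{\mu}\right\},\qquad\Gamma=\frac{2L\chi cX}{1-\gamma}.
\]
If $\Delta_\omega>0$, the estimation term in \eqref{eq:main} can be taken to be
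\[
\max\left\{\frac{5\Gamma^2}{2\Delta_\omega},\frac{100c^2}{1-\gamma}\right\}\eps_N^2.
\]
With the weights $\gamma^{N+h}$ of \cite{LEM}, the bound \eqref{eq:main} also holds as written when $\Delta_\omega=0$, with constants independent of $N$ and of the data.
\end{corollary}

\section*{Conclusion}

The bound of \cite{LEM} follows from a linear comparison, a scalar Lyapunov inequality, and the fact that the search tree grows deeper with the budget. The proof also explains the form of the bound. The estimation error is of order $\eps_N$ times the size of the state, and it appears as $\eps_N^2$ because the disturbance term leaves a margin.

\clearpage
\appendix

\begin{center}
\LARGE Supplementary Material
\end{center}

\paragraph{Outline}
Appendices~\ref{sec:proof-radius}--\ref{sec:proof-main} form the complete proof of Theorem~\ref{thm:main}, and Appendix~\ref{sec:proof-cor} proves the corollary. Appendix~\ref{sec:constants}, which the proofs do not use, shows what the constants must depend on.

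\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:radius}}
\label{sec:proof-radius}

\begin{proof}
Write $G_N=G_{N,\lambda}$ and $Z_N=\sum_{n=1}^N\Phi_n^\transp\Sigma_p^{-1}\eta_n$. For $z\in\Real^d$, Assumption~\ref{as:noise} with $v=\Sigma_p^{-1}\Phi_nz$ shows that $\exp\big(z^\transp Z_N-\frac12z^\transp(G_N-\lambda I_d)z\big)$ is a non-negative supermartingale started at $1$. So is its average over $z\sim\mathcal N(0,\lambda^{-1}I_d)$, which equals
\[
\lambda^{d/2}\det(G_N)^{-1/2}\exp\Big(\tfrac12\|Z_N\|^2_{G_N^{-1}}\Big).
\]
By Ville's maximal inequality, such a process stays below $1/\delta$ for all $N$ with probability at least $1-\delta$. On this event, since $\theta_{N,\lambda}-\theta=G_N^{-1}(Z_N-\lambda\theta)$ and $G_N\succeq\lambda I_d$,
\[
\sqrt{\lambda_{\min}(G_N)}\,\|\theta_{N,\lambda}-\theta\|\leq\|Z_N-\lambda\theta\|_{G_N^{-1}}\leq\|Z_N\|_{G_N^{-1}}+\sqrt\lambda\,\|\theta\|\leq\beta_N(\delta).\qedhere
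\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:distance}}
\label{sec:proof-distance}

\begin{proof}
Let $w=\ow-\uw$, $E=A(\theta)-A_N$, $M=|E|+\Delta A_++\Delta A_-$ and $b=c\eps_N$. By \eqref{eq:polytope}, $0\leq M\leq(2^dc_0+1)\eps_N\sum_j|\phi_j|$, so that $2\lambda_{\max}(P)\|M\|\leq\mu b$.

\emph{Comparison.} The errors $\uf=x-\ux$ and $\of=\ox-x$ vanish at $t_N$ and satisfy
\begin{align*}
\dot\uf-A_N\uf&=\phantom{-}Ex+\Delta A_+\ux^-+\Delta A_-\ox^++D^+(\omega-\uw)+D^-(\ow-\omega),\\
\dot\of-A_N\of&=-Ex+\Delta A_+\ox^++\Delta A_-\ux^-+D^+(\ow-\omega)+D^-(\omega-\uw).
\end{align*}
Let $g=\max(|\uf|,|\of|)$, entrywise. Since $\ux^-$ and $\ox^+$ are at most $|x|+g$, both right-hand sides are bounded in absolute value by that of
\[
\dot e-A_Ne=|D|w+M(|x|+g),\qquad e(t_N)=0.
\]
As $\exp(sA_N)\geq0$ for $s\geq0$, variation of constants gives $g\leq e$. It also gives $\ox-\ux=\uf+\of\geq0$, because the two right-hand sides have a non-negative sum. Every $z\in[\ux(t),\ox(t)]$ satisfies $|z-x(t)|\leq g(t)$, so it remains to bound $\|e(t)\|$.

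\emph{Scalar inequality.} Let $m=\sqrt{\rho/\mu}\,C_\omega(t)$ and $Y=\sup_{[t_N,t]}\|x\|$. Evaluating \eqref{eq:lmi} at the vector $(e,w)$ gives $2e^\transp P(A_Ne+|D|w)\leq-\mu\|e\|^2+\rho\|w\|^2$. Together with $\|g\|\leq\|e\|$, this yields on $[t_N,t]$
\[
\frac1\mu\frac{\dd}{\dd\tau}\,e^\transp Pe\leq-\|e\|^2+m^2+b\|e\|(Y+\|e\|).
\]
If $\|e\|$ exceeds $y=(m+bY)/(1-b)$, then $m^2\leq m\|e\|$ and the right-hand side is negative. Hence $e^\transp Pe$, which starts at $0$, decreases whenever it is above $\lambda_{\max}(P)y^2$, and so never exceeds this level. Therefore
\[
\|e(t)\|\leq\chi y=\frac{C_0C_\omega(t)/\sqrt2+\chi bY}{1-b}\leq\tfrac45C_0C_\omega(t)+2\chi bY,
\]
using $b\leq\frac1{10}$ and $\frac{10}{9\sqrt2}<\frac45$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:proof-main}

\begin{proof}
We work on the event of Lemma~\ref{lem:radius}.

(a) For every action sequence $\ba$ and every admissible disturbance, Lemma~\ref{lem:distance} and $0\leq R\leq1$ give
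\[
R(x_{N+h})-\underline R_h(\ba)\leq\tfrac45LC_0C_\omega(t_{N+h})+\min\{1,\,2L\chi c\,\eps_NX_h\}.
\]
Summing with weights $\gamma^h$ shows that every realised return, and hence $V(a_\star)$, is at most $\sup\hat V^r+\frac45\Delta_\omega+F(\eps_N)$.

At each planning step, every infinite sequence $\ba$ extends some leaf $a'$, and $\hat V^r(\ba)\leq B_{a'}$. The expanded leaf $a$ thus has $B_a\geq\sup\hat V^r$. Rewards being non-negative,
\begin{equation}
\label{eq:expanded}
\hat V^r(a)\geq B_a-\frac{\gamma^{h(a)+1}}{1-\gamma}\geq\sup\hat V^r-\frac{\gamma^{h(a)+1}}{1-\gamma}.
\end{equation}
Taking $a=a_K$ proves \eqref{eq:explicit}.

(b) If $\Delta_\omega=0$, replace it by the chosen positive constant, which preserves \eqref{eq:explicit}. Let $0<\sigma\leq\Delta_\omega$. The function $F$ is non-decreasing and tends to $0$ at $0$ by dominated convergence, so there is $\bar\eps>0$ with $c\bar\eps\leq\frac1{10}$ and $F(\bar\eps)\leq\sigma/10$. Choose $H$ with $\gamma^{H+1}/(1-\gamma)\leq\sigma/10$, and let $\bar K=1+\sum_{h<H}|\cA|^h$. No node is expanded twice, so $K\geq\bar K$ forces $h_K\geq H$.

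If $\eps_N\leq\bar\eps$ and $K\geq\bar K$, the suboptimality is at most $\Delta_\omega$ by \eqref{eq:explicit}. Otherwise one of $\eps_N/\bar\eps$ and $\bar K/K$ exceeds $1$, while the suboptimality is at most $1/(1-\gamma)$. In both cases, for every $\alpha>0$,
\[
V(a_\star)-\hat V^r(a_K)\leq\Delta_\omega+\frac1{1-\gamma}\left(\frac{\eps_N}{\bar\eps}\right)^2+\frac1{1-\gamma}\left(\frac{\bar K}{K}\right)^\alpha.
\]
The choice $\alpha=\log(1/\gamma)/\log\kappa$ gives \eqref{eq:main}.
\end{proof}

\paragraph{Remark}
The usual planning constant, which does not involve $\Delta_\omega$, can also be read from \eqref{eq:explicit}. The counting argument of \cite{HM} starts from $n_h\leq c_\kappa\kappa^h$ for all $h$, with $\kappa>1$, which is slightly more than the $\limsup$ provides. In that case \eqref{eq:expanded} gives $K\leq\sum_{h\leq h_K}n_h\leq c_\kappa\kappa^{h_K+1}/(\kappa-1)$. Since $\gamma=\kappa^{-\alpha}$, we get $\gamma^{h_K+1}\leq\big(c_\kappa/((\kappa-1)K)\big)^\alpha$.

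\subsection{Proof of Corollary~\ref{cor:bounded}}
\label{sec:proof-cor}

\begin{proof}
If $c\eps_N>\frac1{10}$, the suboptimality is at most $100c^2\eps_N^2/(1-\gamma)$ in either convention. Otherwise $2\lambda_{\max}(P)\|A(\theta)-A_N\|\leq\mu/10$, and the upper-left block of \eqref{eq:lmi} gives, from time $0$ onwards,
\[
\frac{\dd}{\dd t}\,x^\transp Px\leq-\tfrac9{10}\mu\|x\|^2+2\lambda_{\max}(P)U\|x\|.
\]
This is negative when $\|x\|>3\lambda_{\max}(P)U/\mu$, so $\|x(t)\|\leq X$ for all $t\geq0$, as in Appendix~\ref{sec:proof-distance}. We may thus take $X_h=X$, and then
\[
F(\eps_N)\leq\Gamma\eps_N\leq\frac{\Delta_\omega}{10}+\frac{5\Gamma^2}{2\Delta_\omega}\eps_N^2.
\]
Inserting this in \eqref{eq:explicit}, and treating the planning term as before, proves the first claim.

The bound on $x$ also gives $\lambda_{\min}(G_{N,\lambda})=\cO(N)$, while $\beta_N(\delta)^2\geq\lambda dS^2$. With the weights $\gamma^{N+h}$, the suboptimality is therefore at most $\gamma^N/(1-\gamma)=\cO(1/N)=\cO(\eps_N^2)$, whatever $\Delta_\omega$.
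\end{proof}

The last step shows that, for bounded states, the weights $\gamma^{N+h}$ imply \eqref{eq:main} by themselves. This is why we proved the stronger version that discounts from the current step.

\section{On the hidden constants}
\label{sec:constants}

Consider the scalar system $\dot x=(-1+\theta)x+u+\omega$ with true parameter $\theta=0$. Take $\gamma=\frac12$, $\dd t=\lambda=S=\Sigma_p=1$, and the $1$-Lipschitz reward $R(z)=1-\operatorname{dist}(z,\mathbb Z)$. The disturbance and the measurement noise are identically zero, but the algorithm is given the bounds $\ow=-\uw=w/2$, for a constant $w\geq0$.

Then $A_N=-1$, and the enclosing cube gives $\Delta A_\pm=\eps_N$. Condition \eqref{eq:lmi} holds with $P=Q_0=1$ and $\rho=2$, so $C_0=2$ and $\Delta_\omega=2w$. We use two identical actions. Thus $\kappa=2$, the suboptimality does not depend on $K$, and letting $K\to\infty$ removes the planning term from \eqref{eq:main}.

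In both cases below, $x$ is positive, non-decreasing and integer at the sampling times, so $V(a_\star)=1$. The error $\of=\ox-x$ satisfies $\dot\of\geq-\of$, whence $\ox\geq x\geq x_N$. The width $\ell=\ox-\ux$ then obeys $\dot\ell\geq-\ell+2\eps_Nx_N$, and so $\ell_{N+h}\geq\eps_Nx_N$ for all $h\geq1$. For $w=0$ this contradicts the width lemma of \cite[Appendix A.4]{LEM}, which would give $\ell=0$.

An interval of length $\ell$ contains a point at distance at least $\frac12\min\{1,\ell\}$ from $\mathbb Z$. Therefore
\begin{equation}
\label{eq:lower}
V(a_\star)-\hat V^r(a_K)\geq\tfrac12\min\{1,\eps_Nx_N\}.
\end{equation}

\paragraph{Dependence on the disturbances}
Let $x(0)=X$ be a positive integer and $u\equiv X$. Then $x\equiv X$, and $\eps_N$ does not depend on $w$ and tends to $0$. For $w=0$, \eqref{eq:lower} rules out a bound $\cO(\eps_N^2)$, so the proviso on $\Delta_\omega=0$ in Theorem~\ref{thm:main}(b) is needed when discounting from the current step.

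Now pick $N$ with $\eps_NX\leq1$, and set $w=\eps_NX/8$. By \eqref{eq:lower}, any bound of the form $\Delta_\omega+C\eps_N^2$ must have
\[
C\geq\frac{X}{4\eps_N}=\frac{X^2}{16\Delta_\omega}.
\]
The factor $X^2/\Delta_\omega$ in Corollary~\ref{cor:bounded} is thus of the right order.

\paragraph{Dependence on the state}
Let $x(0)=1$ and $w=\frac18$. On $[t_n,t_{n+1})$, hold the control $u_n=kx_n$ with $k=(2-\exp(-1))/(1-\exp(-1))$, so that $x_n=2^n$. For $N\geq1$ we have $4^N\leq G_{N,\lambda}\leq\frac43\,4^N$ and $2\leq\beta_N(\delta)=\cO(\sqrt N)$. Hence $\eps_Nx_N\geq1$, whereas $\eps_N^2=\cO(N4^{-N})$.

By \eqref{eq:lower}, the suboptimality exceeds $\Delta_\omega$ by at least $\frac14$, or by at least $2^{-N}/4$ with the weights of \cite{LEM}. Neither quantity is $\cO(N4^{-N})$. In either convention, \eqref{eq:main} with this $\Delta_\omega$ can therefore hold only if its constant is allowed to depend on the size of the state.

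\end{document}
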